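\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\PR}{\mathrm{PR}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\thetaPO}{\theta_{\mathrm{PO}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}

\title{Lost in the Crowd:\\ Lower Bounds for Optimizing the Performative Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In performative prediction, a deployed model shifts the distribution on which it is evaluated. Miller, Perdomo, and Zrnic gave conditions under which the resulting risk is convex for location-scale families of shifts. For the subclass of location families, they also gave a two-stage procedure that needs far fewer samples than derivative-free optimization. We show that the second result cannot be extended to the class covered by the first. Consider $d$ parameters, bounded $m$-dimensional data, $n\ge d^2$ samples, and one fixed smooth, strongly convex loss. When $m$ exceeds $d$ by a polylogarithmic factor, the minimax suboptimality over $\eps$-sensitive location-scale families is $1/n+\eps^2\min\{dm/n,\,d/\sqrt n\}$ up to logarithms. When $m$ exceeds $\sqrt n$ by such a factor, a derivative-free method is optimal up to a universal constant. Two-stage procedures do much worse: under any experiment design, their suboptimality is $\Omega(\eps^4n^{-2/d}/\log n)$.
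\end{abstract}

\section{Introduction}

A lender that changes its scoring rule also changes the applications it receives. Performative prediction~\cite{perdomo} describes this feedback by letting the data distribution depend on the deployed model. The learner wants a model with small loss on the distribution that the model itself induces, and can learn about that dependence only by deploying models.

Miller, Perdomo, and Zrnic~\cite{miller} proved two kinds of results about this problem. Their structural results give conditions under which the objective is convex, with \emph{location-scale families} as the main example. Convexity makes derivative-free methods applicable, although these converge slowly. Their algorithmic result is a faster \emph{two-stage} procedure, which runs one batch of experiments, fits a model of the distribution shift, and optimizes against the fit. They analyze it for \emph{location families} and suggest that the approach applies more widely.

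The two results concern different populations. In a location family, everyone responds to a model in the same way. In a location-scale family, everyone responds linearly, but with an individual slope. The loss is known and entire data points are observed, so one might hope that linearity is enough to beat a method that sees only function values. In this paper, we show that it is not.

\subsection{Our Contributions}

Let $\D(\theta)$ be the distribution over data $z\in\R^m$ induced by a model $\theta\in\R^d$. The \emph{performative risk} is
\[
\PR(\theta)=\E_{z\sim\D(\theta)}\,\ell(z;\theta).
\]
We write $\thetaPO$ for its minimizer and call $\PR(\theta)-\PR(\thetaPO)$ the \emph{gap} of $\theta$. With $n$ samples, the two-stage procedure of~\cite{miller} has gap $O((d+m)/n)$ on location families, while derivative-free methods have gap $O(d/\sqrt n)$. Our main finding is that this ordering reverses on the larger class.

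\begin{quote}
\emph{On location-scale families, derivative-free optimization can be unimprovable, and every two-stage procedure can be exponentially worse.}
\end{quote}

Our first result applies to all learners, however adaptive.

\begin{theorem}[Informal]
There is a smooth, strongly convex loss for which the minimax gap over bounded, $\eps$-sensitive location-scale families is
\[
\widetilde\Theta\left(\frac1n+\eps^2\min\left\{\frac{dm}{n},\ \frac{d}{\sqrt n}\right\}\right),
\]
provided $n\ge d^2$ and $m\gtrsim d\log^5n$. For $m\gtrsim\sqrt n\log^5n$, the upper and lower bounds match up to a universal constant.
\end{theorem}

Thus the sum $d+m$ becomes the product $dm$, until the rate reaches that of derivative-free optimization. High data dimension is not the obstacle by itself: on location families, a simple method has gap $O(d/n)$ for every $m$. Our second result concerns learners that choose their experiments in advance.

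\begin{theorem}[Informal]
For the same loss and $m\gtrsim d+\log^5n$, every two-stage procedure has gap $\Omega(\eps^4n^{-2/d}/\log n)$ on some bounded, $\eps$-sensitive location-scale family.
\end{theorem}

This covers the regime $m=O(d)$ emphasized in~\cite{miller}. There, for constant $\eps$, any polynomial number of samples leaves a two-stage procedure with gap $\Omega(1/\log d)$. Both lower bounds hold for arbitrarily weak performative effects. When $m$ is a large enough polynomial in $n$, they also hold for families with a square scale matrix that is within $\eps$ of the identity.

\subsection{Related Work}

The closest work is~\cite{miller}. Later algorithms for performative optimality exploit location structure~\cite{jagadeesan,narang}, a known push-forward form~\cite{cyffers}, or a parametric model of the distribution map~\cite{izzo,lin,hamaguchi}. Others use derivative-free gradient estimates~\cite{ray,liu,du}. Du, Xie, and Dong~\cite{du} observe in experiments that the two-stage procedure fails when two groups respond linearly in opposite directions. Our second theorem shows that, in the worst case over linear responses, no better design or richer fitted model repairs such failures. Existing lower bounds in this area largely concern performative stability~\cite{cutler,khorsandi,anagnostides,farina}. We know of no earlier minimax rate for location-scale families.

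For smooth, strongly convex functions observed through noisy values, the optimal rate is $d/\sqrt n$~\cite{polyak,shamir,akhavan}. Our objective has the coordinatewise form used by Shamir~\cite{shamir}. Those lower bounds do not transfer to our setting, as location families show. Our learner sees the data, and we must generate the hard objective from a fixed loss and linear responses.

Statistically, a location-scale family is a random coefficient model~\cite{beran,holzmann}. Its connection to the Radon transform is classical, as is the failure of identification under heavy tails~\cite{masten}. We use the Fourier slice identity to prescribe projections, as is done in tomography~\cite{natterer}. We then hide informative coordinates among shuffled decoys, an idea from privacy amplification~\cite{balle,feldman}. Our choice of loss is inspired by the work of Wells~\cite{wells} and of Nemirovskii and Semenov~\cite{nemirovskii} on functions on Hilbert space that cannot be approximated by smoother ones.

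\subsection{Additional Preliminaries}\label{sec:prelim}

Throughout, $\Theta$ is the closed unit ball of $\R^d$, $0<\eps\le1/8$, $m\ge d$, and $n\ge\max\{d,2\}$. Norms are Euclidean or operator norms. The letters $c,C$ denote positive universal constants that may change from line to line.

A location-scale family~\cite{miller} is a map $z=(\Sigma_0+\Sigma(\theta))z_0+\mu_0+\mu\theta$, where $\Sigma(\cdot)$ is linear and $z_0$ is a centered random vector. Collecting terms gives $z=a+B\theta$, where the law of the random pair $(a,B)$ does not depend on $\theta$. Conversely, every map of this form is a location-scale family, with $z_0$ listing the centered entries of $(a,B)$. We assume that
\begin{equation}
z=a+B\theta,\qquad \|a\|\le1,\quad\|B\|\le\eps\quad\text{almost surely}.\tag{A1}\label{A1}
\end{equation}
Such a map is $\eps$-sensitive, meaning $\eps$-Lipschitz in Wasserstein distance. It is a \emph{location family} if $B$ is deterministic.

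This description allows $z_0$ to have higher dimension than $z$. To cover the narrower case of square, full-rank scale matrices, we call a family \emph{invertible} if
\[
z=(I+\Sigma(\theta))\zeta,\qquad \|\Sigma(\theta)\|\le\eps\|\theta\|,
\]
for a linear map $\Sigma(\cdot)$ and a random $\zeta\in\R^m$ with $\|\zeta\|\le1$. Invertible families satisfy \eqref{A1}.

Our assumption on the loss is that
\begin{equation}
\begin{gathered}
\ell\text{ is convex in $z$ and $1$-strongly convex in $\theta$},\\
\nabla\ell\text{ is $2$-Lipschitz in $(z,\theta)$, and }\|\nabla\ell(0;0)\|\le1.
\end{gathered}\tag{A2}\label{A2}
\end{equation}
For $\theta\in\Theta$, the data are then bounded and the loss is Lipschitz on their range. The risk is $\frac12$-strongly convex (Appendix~\ref{app:upper}), in line with the bound $\gamma-2\eps\beta$ of~\cite{miller} for $\gamma=1$ and $\beta=2$.

All our lower bounds use one loss. Writing $z=(x,y)\in\R^d\times\R^{m-d}$, let
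\[
\ell_\star(z;\theta)=\tfrac12\|\theta-x\|^2+h(y),\qquad h(y)=\sum_i\rho(y_i),\qquad\rho(t)=\tfrac12t^2+\tfrac12\max\{t,0\}^2 .
\]
This is a squared error plus an asymmetric quadratic penalty on the induced outcomes. It satisfies \eqref{A2}, and is also jointly convex and $1$-strongly convex in $z$.

A \emph{learner} knows $\ell$ and $\eps$. In round $i=1,\dots,n$, it deploys any $\theta_i\in\R^d$ and observes a fresh sample from $\D(\theta_i)$. It then returns $\hat\theta\in\Theta$. As in the Gaussian design of~\cite{miller}, deployments need not lie in $\Theta$. A learner is \emph{two-stage} if it chooses $\theta_1,\dots,\theta_n$, possibly at random, before seeing any data. We do not restrict how it computes $\hat\theta$.

\section{Contrasting Location and Scale}

Under \eqref{A1}, the gradient of the performative risk is
\begin{equation}\label{eq:grad}
\nabla\PR(\theta)=\E\,\nabla_\theta\ell(z;\theta)+\E\big[B^\top\nabla_z\ell(z;\theta)\big].
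\end{equation}
In a location family the last term factors, and its two factors can be estimated separately. In general, it depends on how an individual's slope is correlated with their position. The learner cannot observe this directly, because each individual is seen under only one model.

The next proposition makes this difficulty concrete. It gives a scalar response $U+tV$ for which reversing all slopes reverses the gradient. Yet under every deployment, the reversal only moves mass between the same two distributions.

\begin{proposition}\label{prop:pair}
There are a pair of real random variables $(U,V)$, mutually singular distributions $G_0,G_1$ on $\R$, and an odd function $\alpha:\R\to[-1,1]$ such that:
\begin{enumerate}
\item[(i)] $\Law(U+tV)-\Law(U-tV)=\alpha(t)\,(G_1-G_0)$ for all $t\in\R$;
\item[(ii)] $\Gamma:=\E[V\rho'(U)]>0$;
\item[(iii)] if $X$ is $U$, $V$, or a draw from $G_0$ or $G_1$, then $\P(|X|>t)\le Ce^{-c\sqrt t}$ for $t\ge0$;
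\item[(iv)] $\TV\big(G_0*\cN(0,\sigma^2),\,G_1*\cN(0,\sigma^2)\big)\le Ce^{-\sigma^2/4}$ for all $\sigma\ge0$.
\end{enumerate}
\end{proposition}

\begin{proof}
We specify the law of $(U,V)$ through a Fourier transform, using the facts on Gevrey functions in Appendix~\ref{app:background}. Let $w$ be a function whose transform $\hat w$ is a nonzero, even, nonnegative Gevrey function supported in $\{1\le|\omega|\le2\}$. Then $w$ is a real Schwartz function with $w(0)>0$. Put $g=-w'''$, so that $\int g=0$. Since $\rho''=1+\ind_{(0,\infty)}$, integrating by parts twice gives
\[
\int\rho g=-\int\rho''w'=w(0)>0.
\]

Let $\psi$ be a real, odd Gevrey function supported in $[-1,1]$ with $\psi'(0)>0$. Define $\nu$ on $\R^2$ by
\[
\hat\nu(\omega,\omega')=\hat g(\omega)\,\psi(\omega'/\omega),
\]
read as zero for $|\omega|<1$. This is a compactly supported Gevrey function, so $\nu$ and $g$ are both bounded by $C\exp(-c\|\cdot\|^{1/2})$. The function $\nu$ is real because $\hat\nu(-\omega,-\omega')=\overline{\hat\nu(\omega,\omega')}$. It is odd in its second argument because $\psi$ is odd.

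Let $(U,V)$ have density $\nu_+/Z$, where $\nu_\pm$ are the positive and negative parts of $\nu$ and $Z=\int\nu_+$. Then $(U,-V)$ has density $\nu_-/Z$, and
\[
\E e^{i\omega(U+tV)}-\E e^{i\omega(U-tV)}=\hat\nu(\omega,t\omega)/Z=\hat g(\omega)\psi(t)/Z .
\]
Hence the difference of laws in (i) has density $\psi(t)g/Z$. Let $G_1$ and $G_0$ have densities proportional to $g_+$ and $g_-$. These two functions have equal integrals, so (i) holds with $\alpha(t)=\psi(t)\int g_+/Z$. We have $|\alpha|\le1$ because $|\alpha(t)|$ is a total variation distance. The decay of $\nu$ and $g$ gives (iii).

Integrating $\rho$ against the difference of laws gives
\[
\E\rho(U+tV)-\E\rho(U-tV)=\psi(t)w(0)/Z .
\]
Differentiating at zero proves (ii). For (iv), let $f=g*\cN(0,\sigma^2)$. Its transform $\hat g(\omega)e^{-\sigma^2\omega^2/2}$ is supported in $\{1\le|\omega|\le2\}$. By Cauchy--Schwarz and Plancherel,
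\[
\|f\|_{L^1}\le C\big(\|\hat f\|_{L^2}+\|(\hat f)'\|_{L^2}\big)\le C(1+\sigma^2)e^{-\sigma^2/2}\le Ce^{-\sigma^2/4}.\qedhere
\]
\end{proof}

\section{Hardness of Location-Scale Families}

Proposition~\ref{prop:pair} does not yet give a hard problem, since the learner can tell $G_0$ from $G_1$. We therefore surround the responsive coordinates with \emph{decoys}, which do not respond to the model at all. For $K\ge2$, a \emph{crowd of size $K$} is generated as follows. Draw $N\in\{0,\dots,K\}$ with
\[
\P(N=i)=\tfrac2K\sin^2(\pi i/K),
\]
and then independently draw $N$ values from $G_1$ and $K-N$ values from $G_0$. Below, $H$ is the Hellinger distance, with $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

\begin{lemma}\label{lem:crowd}
Let $(U_i,V_i)$, $i\le T$, be independent copies of $(U,V)$, and let $t\in\R$. Let $Q_\pm$ be the law of the multiset formed by the $T$ values $U_i\pm tV_i$ and an independent crowd of size $K$. Then $H(Q_+,Q_-)\le5T/K$.
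\end{lemma}

The count $N$ fluctuates on the scale $K$, which is why the bound decays like $1/K$ and not $1/\sqrt K$. Because $G_0$ and $G_1$ do not depend on $t$, a single crowd masks every deployment. It also masks the responses to all $d$ parameters at once, which keeps the data bounded and gives the sharp dependence on $d$.

From now on, $T=\lceil C_0\log^5n\rceil$ for a large universal constant $C_0$. We can now state our main result.

\begin{theorem}\label{thm:adaptive}
Let the loss be $\ell_\star$, and suppose $n\ge d^2$ and $m\ge3dT$. For every learner, there is a family satisfying \eqref{A1} on which
\[
\E\,\PR(\hat\theta)-\PR(\thetaPO)\ \ge\ c\left(\frac1n+\eps^2\min\left\{\frac{dm}{nT},\ \frac d{\sqrt n}\right\}\right).
\]
If $m\ge Cn^{5/2}T$, the family can be taken to be invertible.
\end{theorem}

The case $n=d^2$ has a simple interpretation. A gradient method that drops the last term of \eqref{eq:grad}, as retraining does, has gap $O(\eps^2+1/n)$ by Lemma~\ref{lem:sgd}. Theorem~\ref{thm:adaptive} shows that, in the worst case, $d^2$ samples do not suffice to improve on this by more than a constant factor.

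For two-stage learners we use part (iv) of Proposition~\ref{prop:pair}. Adding independent Gaussian slopes erases the difference between $G_0$ and $G_1$, except under models very close to a chosen center. One sample reveals that center, but by then the design has been fixed.

\begin{theorem}\label{thm:twostage}
Let the loss be $\ell_\star$, and suppose $n\ge d\ge2$ and $m\ge2d+T$. For every two-stage learner, there is a family satisfying \eqref{A1} on which
\[
\E\,\PR(\hat\theta)-\PR(\thetaPO)\ \ge\ c\,\eps^4\,\frac{n^{-2/d}}{\log n}.
\]
If $m\ge Cn^2(d+T)$, the family can be taken to be invertible.
\end{theorem}

For example, fix $\eps$ and let $d$ be large. With $m=3d$, the gap is $\Omega(1/\log n)$ for all $d\le n\le\exp(cd^{1/5})$. With $m$ of order $d^5$, a two-stage learner needs more than $2^d$ samples to guarantee a gap of $c\eps^4/d$. The derivative-free method below does so with $O(d^4)$ samples. The proofs for this section are in Appendix~\ref{app:lower}.

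\section{Matching Algorithms}

We now show that Theorem~\ref{thm:adaptive} is tight. We use projected stochastic gradient descent with two samples per step. One sample from $\D(\theta)$ estimates the first term of \eqref{eq:grad}, and the other is used for the second term. There are three ways of using it.

\paragraph{Derivative-free estimates.} The one-point estimator of Flaxman et al.~\cite{flaxman} evaluates the loss on data from a randomly perturbed deployment. It uses only smoothness and boundedness.

\paragraph{Multiscale estimates.} When $m$ is moderate, we can split the known loss into components of decreasing size, each smooth at its own scale. Since responses are linear, the expected value of each component is very smooth in $\theta$. We differentiate it with a high-order kernel~\cite{polyak,bach}, choosing the component at random as in~\cite{rhee}. The bound is best for \emph{separable} losses, meaning those of the form $\sum_{i\le m}\ell_i(z_i;\theta)$. The loss $\ell_\star$ is separable.

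\paragraph{Product estimates.} For location families, we multiply independent estimates of $B^\top$ and $\E\nabla_z\ell$. This is a simple variant of the gradient methods in~\cite{izzo,narang,cyffers}, and we include it for comparison.

\begin{theorem}\label{thm:upper}
Assume \eqref{A1} and \eqref{A2}. There are learners whose expected gaps are at most:
\begin{enumerate}
\item[(a)] $C(1/n+\eps^2d/\sqrt n)$, if $n\ge d^2$;
\item[(b)] $C(1+\eps^2Ddm\log^4n)/n$, where $D=1$ for separable losses and $D=d$ otherwise;
\item[(c)] $Cd/n$, on location families.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Combining it with Theorem~\ref{thm:adaptive} gives the minimax rate.

\begin{corollary}
Let $n\ge d^2$ and $m\ge3dT$. The minimax expected gap for $\ell_\star$ under \eqref{A1} equals $1/n+\eps^2\min\{dm/n,\,d/\sqrt n\}$ up to powers of $\log n$. If $m\ge3\sqrt n\,T$, it equals $1/n+\eps^2d/\sqrt n$ up to universal constants, and no loss satisfying \eqref{A2} has a slower rate.
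\end{corollary}

\section{Discussion and Future Work}

Linear responses make the performative risk convex, but they do not make it cheap to optimize. When slopes vary across individuals, the learner must experiment near the optimum, and so must experiment adaptively. If the data are also high-dimensional, then in the worst case linearity improves on derivative-free optimization by at most a constant factor.

Several questions remain open. For invertible families, our lower bounds need $m$ larger than $n^2$, and we do not determine the rate in lower dimension. We also do not treat $m\ll d\log^5n$. For nonseparable losses and $m\ll\sqrt n$, our bounds differ by up to a factor of $d$, besides logarithms. Finally, $\ell_\star$ has a Lipschitz gradient, as assumed in~\cite{miller}, but is not twice continuously differentiable. It would be interesting to know whether derivative-free methods remain optimal at higher orders of smoothness.

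\appendix

\section{Background on Gevrey Functions and Statistical Distances}\label{app:background}

\paragraph{Gevrey functions.} We use the convention $\hat f(\omega)=\int e^{i\langle\omega,u\rangle}f(u)\,du$. A smooth function $f$ on an open set is \emph{Gevrey} (of order two) if, on each compact subset, there is a constant $A$ with $|\partial^{\mathbf j}f|\le A^{|\mathbf j|+1}(\mathbf j!)^2$ for all multi-indices $\mathbf j$. We use three standard facts~\cite[Sections 1.4 and 1.6]{rodino}.
\begin{itemize}
\item The class contains the real-analytic functions. It also contains nonnegative bump functions that are supported in any given interval and positive at its midpoint.
\item It is closed under sums, products, and composition with real-analytic maps.
\item If $f$ is Gevrey and compactly supported, its Fourier transform and inverse Fourier transform are bounded by $A\exp(-\|\cdot\|^{1/2}/A)$ for some $A$ depending on $f$.
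\end{itemize}

\paragraph{Statistical distances.} The Hellinger distance is a metric, does not increase under data processing, and satisfies $\TV\le H$~\cite[Chapter 2]{tsybakov}. We need two further facts.

First, let $P_\pm=\frac{1\pm\kappa}2Q_++\frac{1\mp\kappa}2Q_-$ with $0\le\kappa\le1$. In terms of densities,
\begin{equation}\label{eq:mix}
H^2(P_+,P_-)\le\int\frac{(p_+-p_-)^2}{p_++p_-}=\kappa^2\int\frac{(q_+-q_-)^2}{q_++q_-}\le2\kappa^2H^2(Q_+,Q_-).
\end{equation}

Second, suppose $H^2(\D(\theta),\D'(\theta))\le\lambda\le2$ for all $\theta\in\R^d$. Then the transcripts of any learner under the two maps satisfy
\begin{equation}\label{eq:chain}
\TV\le\sqrt{n\lambda}.
\end{equation}
To see this, fix the learner's internal randomness and integrate out the samples from last to first. This bounds the affinity $1-H^2/2$ of the transcripts below by $(1-\lambda/2)^n\ge1-n\lambda/2$.

\section{Deferred Proofs}

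\subsection{Hardness of Location-Scale Families}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:crowd}]
Replacing $t$ by $-t$ if necessary, assume $\alpha:=\alpha(t)\ge0$. By Proposition~\ref{prop:pair}(i),
\[
\Law(U+tV)-\alpha G_1=\Law(U-tV)-\alpha G_0 .
\]
This common measure has mass $1-\alpha$, and it is nonnegative because $G_0$ and $G_1$ are mutually singular. Write it as $(1-\alpha)G$ for a distribution $G$.

Let $J\sim\mathrm{Bin}(T,\alpha)$ be independent of $N$. Both multisets can be generated as $T-J$ draws from $G$ together with $K+J$ draws from $G_0$ or $G_1$. The number of draws from $G_1$ is $N+J$ under $Q_+$ and $N$ under $Q_-$. Thus $Q_+$ and $Q_-$ arise by applying the same Markov kernel to $(J,N+J)$ and to $(J,N)$.

Since the sine function is $1$-Lipschitz,
\[
H^2\big(\Law(N+1),\Law(N)\big)=\frac2K\sum_{i=0}^{K-1}\Big(\sin\frac{\pi(i+1)}K-\sin\frac{\pi i}K\Big)^2\le\frac{2\pi^2}{K^2}\le\frac{25}{K^2}.
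\]
By the triangle inequality, $H(\Law(N+j),\Law(N))\le5j/K$. Therefore $H^2(Q_+,Q_-)\le25\,\E J^2/K^2\le25T^2/K^2$.
\end{proof}

Before proving the theorems, we establish two auxiliary lemmas. The first lets us truncate to bounded data. Fix $C_1\ge9$ such that $\E X^2\le C_1/3$ for each of the four laws in Proposition~\ref{prop:pair}(iii).

\begin{lemma}\label{lem:conc}
If $X_1,\dots,X_q$ are independent and each has one of these four laws, then $\P(\sum_iX_i^2>C_1q)\le C\exp(-cq^{1/5})$.
\end{lemma}

\begin{proof}
Let $\lambda=q^{4/5}$. Then $\P(\max_iX_i^2>\lambda)\le Cq\exp(-cq^{1/5})$. The variables $Y_i=\min\{X_i^2/\lambda,1\}$ satisfy $\E e^{Y_i}\le1+2\E Y_i\le\exp(2C_1/(3\lambda))$. Markov's inequality gives $\P(\sum_iY_i>C_1q/\lambda)\le\exp(-C_1q^{1/5}/3)$. Adding the two bounds proves the claim.
\end{proof}

\paragraph{Choice of constants.} Put $\eta=1/(4\sqrt{C_1})$. Let $\delta=c_1/n$, where $c_1\le1/16$ is small enough that
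\begin{equation}\label{eq:gamma}
\E[\ind_EV\rho'(U)]\ge\Gamma/2\qquad\text{whenever }\P(E^c)\le\delta .
\end{equation}
Such a $c_1$ exists by Cauchy--Schwarz. Since $n\ge\max\{d,2\}$, we can choose $C_0$ in the definition of $T$ so that $T\ge2$ and, for all $q\ge T$, both $e^{-q/2}$ and the bound of Lemma~\ref{lem:conc} are at most $\delta/(d+2)$.

\paragraph{Simple families.} Call a family \emph{simple} if $x$ is deterministic with $\|x\|\le1/2$, and $y=a+B\theta\in\R^q$ with $\|a\|\le1/2$ and $\|B\|\le\eps/2$. Here $(a,B)$ refers to the $y$ block only. Simple families satisfy \eqref{A1}, and padding $y$ with zeros does not affect the risk. That risk is
\[
\PR(\theta)=\tfrac12\|\theta-x\|^2+\Phi(\theta),\qquad\Phi(\theta)=\E\,h(a+B\theta),
\]
where $\Phi$ is convex and $\nabla\Phi$ is $\frac12$-Lipschitz. So $\PR$ is $1$-strongly convex on $\R^d$. Since $\|\nabla h(y)\|\le2\|y\|$, we have $\|\nabla\PR(x)\|\le\eps$, and the unconstrained minimizer lies in the interior of $\Theta$. Consequently,
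\begin{equation}\label{eq:simple}
\nabla\PR(\thetaPO)=0,\qquad\|\theta-\thetaPO\|\le\|\nabla\PR(\theta)\|,\qquad\PR(\theta)-\PR(\thetaPO)\ge\tfrac12\|\theta-\thetaPO\|^2 .
\end{equation}

For each theorem, we will construct a prior over simple families under which every learner in the relevant class satisfies
\begin{equation}\label{eq:hard}
\P\big(\|\hat\theta-\thetaPO\|^2\ge\Delta\big)\ge1/6 .
\end{equation}
By \eqref{eq:simple}, the learner then has expected gap at least $\Delta/12$ on some family. The second lemma transfers this conclusion to invertible families.

\begin{lemma}\label{lem:embed}
Suppose \eqref{eq:hard} holds for every learner. Suppose also that, for every family in the prior, $y\in\R^q$ and $\|B^\top\nabla h(a+B\theta)\|\le\Lambda$ almost surely for $\theta\in\Theta$. Let $M\ge\max\{24n^2,\,96\Lambda^2/\Delta\}$ be an integer and let $m\ge d+M(q+1)$. Then every learner has expected gap at least $\Delta/96$ on some invertible family in $\R^m$. The same holds with ``two-stage learner'' in both the hypothesis and the conclusion.
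\end{lemma}

\begin{proof}
Draw a simple family from the prior, and then draw $M$ independent pairs $(a_j,B_j)$ from it. We build an invertible family on $\R^d\times(\R^q\times\R)^M$, padded with zeros if needed.

To generate $\zeta$, put $x$ in the first factor, put $(a_j,\frac12)$ in block $j$ for a uniformly random $j$, and put zero elsewhere. Then $\|\zeta\|\le1$. Let $\Sigma(\theta)$ vanish on the first factor and act on block $j$ by $(y,t)\mapsto(2tB_j\theta,0)$. It is linear in $\theta$, and $\|\Sigma(\theta)\|\le\eps\|\theta\|$. A sample from this family has $(a_j+B_j\theta,\frac12)$ in a uniformly random block $j$, so its risk is
\[
\widetilde\PR(\theta)=\tfrac12\|\theta-x\|^2+\frac1M\sum_{j=1}^Mh(a_j+B_j\theta)+\rho(\tfrac12).
\]
Up to a constant, this is the risk of a simple family, so \eqref{eq:simple} applies to its minimizer $\tilde\theta$. The vector $\nabla\widetilde\PR(\thetaPO)$ is an average of $M$ independent centered vectors with second moments at most $\Lambda^2$. Hence $\E\|\tilde\theta-\thetaPO\|^2\le\Lambda^2/M$, and
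\[
\P\big(\|\tilde\theta-\thetaPO\|^2\ge\Delta/4\big)\le1/24 .
\]

A learner for the invertible family yields a learner for the simple family: on receiving $(x,y)$, place $(y,\frac12)$ in a uniformly random block and pass the result on. This preserves the two-stage property. In either experiment, the $n$ block indices are distinct with probability at least $1-n^2/M\ge23/24$. Given distinct indices, the pairs behind the $n$ samples are independent draws from the simple family. So $(\thetaPO,\hat\theta)$ has the same conditional law in both experiments.

By \eqref{eq:hard}, the learner run on the invertible family therefore has $\|\hat\theta-\thetaPO\|^2\ge\Delta$ with probability at least $1/6-1/24$. It follows that $\|\hat\theta-\tilde\theta\|^2\ge\Delta/4$ with probability at least $1/12$. Its expected gap, averaged over the random invertible family, is at least $\Delta/96$.
\end{proof}

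\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
The term $c/n$ is the usual two-point bound for estimating a mean. Take $y=0$ and a static $x\in\{\pm e_1\}$ with mean $\pm e_1/(4\sqrt n)$. These two families are invertible, their optima are $1/(2\sqrt n)$ apart, and their transcripts have $\TV\le1/2$ by \eqref{eq:mix} and \eqref{eq:chain}. It remains to prove the second term.

\emph{Construction.} Set
\[
k=\min\{\lfloor m/(3T)\rfloor,\lfloor\sqrt n\rfloor\}\ge d,\qquad K=kT,\qquad\kappa=\frac{k}{60\sqrt n}.
\]
The prior draws $s\in\{\pm1\}^d$ uniformly, and $x=0$. Given $s$, each sample uses the following independent ingredients:
\begin{itemize}
\item signs $S_j\in\{\pm1\}$ with $\E S_j=\kappa s_j$, for $j\le d$;
\item copies $(U_{ji},V_{ji})$ of $(U,V)$, for $j\le d$ and $i\le T$;
\item a crowd $W_1,\dots,W_K$;
\item a uniformly random permutation matrix $\Pi$ of size $dT+K$.
\end{itemize}
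Let $E$ be the event that $\sum_{j,i}U_{ji}^2+\sum_iW_i^2\le C_1(dT+K)$ and that $\sum_iV_{ji}^2\le C_1T$ for every $j$. Lemma~\ref{lem:conc}, applied conditionally on the count $N$ of the crowd, gives $\P(E^c)\le\delta$. Define
\begin{equation}\label{eq:hardmap}
y=\ind_E\,\frac{\eta}{\sqrt K}\;\Pi\Big(\big(U_{ji}+S_jV_{ji}\,\eps\sqrt k\,\theta_j\big)_{j\le d,\,i\le T},\ (W_i)_{i\le K}\Big).
\end{equation}
The data dimension is $d+dT+K\le3kT\le m$. The map has the form $y=a+B\theta$, with $\|a\|^2\le2C_1\eta^2\le1/4$. The columns of $B$ have disjoint supports, and each has squared norm at most $\eta^2\eps^2kC_1T/K\le\eps^2/4$. So the family is simple.

\emph{The optimum.} The function $\rho$ is positively homogeneous of degree two. The event $E$ is independent of the signs, and is invariant under permuting the groups $j$ and the indices within a group. Therefore
\[
\PR(\theta)=\mathrm{const}+\sum_{j=1}^d\Big(\tfrac12\theta_j^2+F(s_j\theta_j)\Big),\qquad F(u)=\frac{\eta^2}k\,\E\big[\ind_E\,\rho(U_{11}+SV_{11}\eps\sqrt k\,u)\big],
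\]
where $S$ is an independent sign with mean $\kappa$. The function $F$ is convex and $F'$ is $1$-Lipschitz. By \eqref{eq:gamma},
\[
F'(0)\ge\frac{\eta^2\eps\kappa\Gamma}{2\sqrt k}\ge c\,\eps\sqrt{k/n}.
\]
Hence $u^2/2+F(u)$ is minimized at $-u_*$ for some $u_*\ge F'(0)/2$, and $\thetaPO=-u_*s$.

\emph{Indistinguishability.} Let $s$ and $s'$ differ only in coordinate $j$. First consider \eqref{eq:hardmap} without the factor $\ind_E$, and fix any $\theta\in\R^d$. The conditional laws of $y$ given $S_j=\pm1$ are the same under $s$ and $s'$. They are obtained from the multisets of Lemma~\ref{lem:crowd}, with $t=\eps\sqrt k\,\theta_j$, by adding the independent entries of the other groups, ordering uniformly at random, and rescaling. Their Hellinger distance is therefore at most $5T/K=5/k$.

By \eqref{eq:mix}, the laws of one sample under $s$ and $s'$ satisfy
\[
H^2\le\frac{50\kappa^2}{k^2}=\frac1{72n}.
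\]
By \eqref{eq:chain}, the transcripts are within $1/8$ in total variation. Restoring $\ind_E$ changes each transcript law by at most $n\delta\le1/16$. So the actual transcripts have $\TV\le1/4$.

\emph{Conclusion.} We follow Assouad's argument. The last bound gives $\P(s_j\hat\theta_j\ge0)\ge(1-1/4)/2=3/8$ for every $j$. The number of such coordinates is at most $d$ and has mean at least $3d/8$. It is thus at least $d/4$ with probability at least $1/6$. Each such coordinate contributes at least $u_*^2$ to $\|\hat\theta-\thetaPO\|^2$. Hence \eqref{eq:hard} holds with
\[
\Delta=\frac{du_*^2}4\ge\frac{c\,\eps^2dk}n\ge c\,\eps^2\min\Big\{\frac{dm}{nT},\frac d{\sqrt n}\Big\}.
\]
For invertible families, take $k=\lfloor\sqrt n\rfloor$ and apply Lemma~\ref{lem:embed} with $q\le2\sqrt n\,T$ and $\Lambda=\eps$. Since $\Lambda^2/\Delta\le Cn$, we may take $M\le Cn^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:twostage}]
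\emph{Construction.} For a large constant $C_2$, set
\[
q=d+T,\qquad R=\tfrac12(8n)^{-1/d},\qquad r=\frac{R}{C_2\sqrt{\log n}}\le1 .
\]
The prior draws $x$ uniformly from the ball of radius $1/2$, and an independent uniform sign $s$. Each sample uses independent copies $(U_i,V_i)$ of $(U,V)$ and independent vectors $\xi_i\sim\cN(0,I_d)$, for $i\le q$. Let $\Xi$ be the matrix with rows $\xi_i$, and let
\[
E=\Big\{\sum_iU_i^2\le C_1q,\quad\sum_iV_i^2\le C_1q,\quad\|\Xi\|\le3\sqrt q\Big\}.
\]
Lemma~\ref{lem:conc} and the standard bound $\P(\|\Xi\|>\sqrt q+\sqrt d+t)\le e^{-t^2/2}$~\cite{davidson} give $\P(E^c)\le\delta$. Define
\[
y_i=\ind_E\,\frac{\eta\eps}{\sqrt q}\Big(rU_i+\langle sV_ie_1+\xi_i,\ \theta-x\rangle\Big),\qquad i\le q .
\]
Then $\|B\|\le\eta\eps(\sqrt{C_1}+3)\le\eps/2$ and $\|a\|\le\eps r/4+\|B\|\|x\|\le\eps/2$. So the family is simple, and its dimension is $2d+T$.

\emph{The optimum.} Fix $x$, and write $\Phi_s$ and $\theta^s$ for $\Phi$ and $\thetaPO$ under the sign $s$. By homogeneity and symmetry in $i$,
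\[
\nabla\Phi_s(x)=\eta^2\eps^2r\;\E\big[\ind_E\,\rho'(U_1)(sV_1e_1+\xi_1)\big].
\]
The term in $\xi_1$ vanishes under the symmetry $\Xi\mapsto-\Xi$. By \eqref{eq:gamma}, $\nabla\Phi_s(x)=s\,b\,e_1$ for some $b\ge c\,\eps^2r$ that depends on neither $s$ nor $x$.

By \eqref{eq:simple}, $\|\theta^s-x\|\le b$ and $\theta^s-x=-\nabla\Phi_s(\theta^s)$. Since $\nabla\Phi_s$ is $\frac12$-Lipschitz, $\|\theta^s-x+s\,b\,e_1\|\le b/2$. It follows that $\|\theta^+-\theta^-\|\ge b$.

\emph{Indistinguishability.} Drop the factor $\ind_E$ and put $v=(\theta-x)/r$. Up to a common scale factor, the coordinates of $y$ are independent copies of $U+sv_1V+\langle\xi,v\rangle$. By Proposition~\ref{prop:pair}(i), the laws of one coordinate under the two signs differ by
\[
\alpha(v_1)\,(G_1-G_0)*\cN(0,\|v\|^2).
\]
If $\|\theta-x\|\ge R$, then $\|v\|^2\ge C_2^2\log n$. By part (iv), the two laws are then within $Cn^{-C_2^2/4}$ in total variation.

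The design of a two-stage learner is independent of $(x,s)$. Comparing volumes, the probability that some $\theta_i$ lies within $R$ of $x$ is at most $n(2R)^d=1/8$. Condition on a design and an $x$ for which this does not happen. Sum over all $nq$ observed coordinates and restore $\ind_E$. The transcripts under the two signs then satisfy
\[
\TV\le Cnq\,n^{-C_2^2/4}+2n\delta\le1/4
\]
for $C_2$ large enough, since $q\le Cn$.

\emph{Conclusion.} The two events $\{\|\hat\theta-\theta^\pm\|<b/2\}$ are disjoint. So, under this conditioning, $\|\hat\theta-\theta^s\|\ge b/2$ with probability at least $3/8$. Since $\frac78\cdot\frac38>\frac16$, inequality \eqref{eq:hard} holds with
\[
\Delta=b^2/4\ge c\,\eps^4n^{-2/d}/\log n .
\]
For invertible families, note that $\|y\|\le\eps$ when $\theta\in\Theta$, so Lemma~\ref{lem:embed} applies with $\Lambda=\eps^2$. As $d\ge2$, we have $\Lambda^2/\Delta\le Cn\log n$, and we may take $M\le Cn^2$.
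\end{proof}

\subsection{Analysis of the Algorithms}\label{app:upper}

We first check strong convexity. Fix $(a,B)$, and let $\varphi(\theta)=\ell(a+B\theta;\theta)$ and $v=\theta'-\theta$. Varying $z$ and $\theta$ one at a time and using \eqref{A2},
\begin{align*}
\langle\nabla_\theta\ell(a+B\theta';\theta')-\nabla_\theta\ell(a+B\theta;\theta),\,v\rangle&\ge(1-2\eps)\|v\|^2,\\
\langle\nabla_z\ell(a+B\theta';\theta')-\nabla_z\ell(a+B\theta;\theta),\,Bv\rangle&\ge-2\eps\|v\|^2 .
\end{align*}
Adding these shows that $\varphi$, and hence $\PR$, is strongly convex with parameter $1-4\eps\ge\frac12$. The next lemma is the argument of~\cite{lacoste} with a bias term.

\begin{lemma}\label{lem:sgd}
Suppose that, at any $\theta\in\Theta$, two fresh samples yield an estimate $\hat g$ with $\|\E\hat g-\nabla\PR(\theta)\|\le b$ and $\E\|\hat g\|^2\le L^2$. Then some learner has expected gap at most $2b^2+16L^2/n$.
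\end{lemma}

\begin{proof}
Run $n'=\lfloor n/2\rfloor$ steps of projected gradient descent with step sizes $8/(t+1)$. Let $r_t=\E\|\theta_t-\thetaPO\|^2$, and let $\Delta_t$ be the expected gap of $\theta_t$. Strong convexity, nonexpansiveness of the projection, and the inequality $bu\le u^2/8+2b^2$ give
\[
r_{t+1}\le r_t-\frac{16}{t+1}\Big(\Delta_t+\frac{r_t}8-2b^2\Big)+\frac{64L^2}{(t+1)^2}.
\]
Equivalently,
\[
\Delta_t\le\frac{(t-1)r_t-(t+1)r_{t+1}}{16}+2b^2+\frac{4L^2}{t+1}.
\]
After multiplying by $t$ and summing, the first term telescopes to a nonpositive number. By convexity, the average of the iterates with weights proportional to $t$ has expected gap at most $2b^2+8L^2/(n'+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $\theta\in\Theta$. For $z\sim\D(\theta)$, the vector $\nabla_\theta\ell(z;\theta)$ is unbiased for the first term of \eqref{eq:grad} and has norm at most $C$. Let
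\[
f(z)=\ell(z;\theta)-\ell(0;\theta),\qquad\Psi(v)=\E f(a+B(\theta+v)).
\]
The second term of \eqref{eq:grad} is $\nabla\Psi(0)$. Note that $|f(z)|\le3\|z\|+\|z\|^2$ and that $\nabla\Psi$ is $2\eps^2$-Lipschitz. In each part we estimate $\nabla\Psi(0)$ and apply Lemma~\ref{lem:sgd}.

\medskip\emph{Part (a).} Let $\tau^2=d/(\eps^2\sqrt n)$, so that $\eps\tau\le1$. Draw $u$ uniformly from the unit sphere and $z'\sim\D(\theta+\tau u)$, and use the estimate $(d/\tau)f(z')u$. Its mean is the average of $\nabla\Psi$ over the ball of radius $\tau$~\cite{flaxman}, so its bias is at most $2\eps^2\tau$. Since $\|z'\|\le3$, its norm is at most $Cd/\tau$. The gap is at most
\[
C\Big(\eps^4\tau^2+\frac1n+\frac{d^2}{n\tau^2}\Big)\le C\Big(\frac1n+\frac{\eps^2d}{\sqrt n}\Big).
\]

\medskip\emph{Part (b).} Let $\bar f_\sigma=f*\cN(0,\sigma^2I_m)$. Since $\nabla f$ is $2$-Lipschitz, $|\bar f_\sigma-f|\le m\sigma^2$ and $\|\nabla\bar f_\sigma-\nabla f\|\le2\sigma\sqrt m$. Put
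\[
\sigma_j=2^{-j}/\sqrt m,\qquad f_0=\bar f_{\sigma_0},\qquad f_j=\bar f_{\sigma_j}-\bar f_{\sigma_{j-1}}\quad(j\ge1).
\]
Then $\sum_j\nabla f_j=\nabla f$ uniformly, $|f_0(z)|\le C(1+\|z\|^2)$, and $|f_j|\le5\cdot4^{-j}$ for $j\ge1$.

Let $p=\lceil\log_2n\rceil+1\ge2$. To differentiate $\bar f_\sigma$ along a line $p$ times, put two derivatives on $f$ and the rest on the Gaussian. The $i$th derivative of the $\cN(0,\sigma^2)$ density has $L^1$ norm at most $\sqrt{i!}\,\sigma^{-i}$, because the $i$th Hermite polynomial has second moment $i!$. Hence
\begin{equation}\label{eq:deriv}
\Big|\frac{d^p}{dt^p}f_j(z+tv)\Big|\le4\sqrt{p!}\;\sigma_j^{2-p}\,A(v),\qquad A(v)=\|v\|^p .
\end{equation}
For a separable loss, the same argument applied to each coordinate gives \eqref{eq:deriv} with $A(v)=\sum_i|v_i|^p$.

Let $u\sim\cN(0,I_d)$. Each $(Bu)_i$ is Gaussian with variance at most $\eps^2$. Also $\E\|u\|^{2p}\le d^p\,\E u_1^{2p}$ and $\E u_1^{2p}\le2^pp!$. So in both cases,
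\begin{equation}\label{eq:moment}
\big(\E_uA(Bu)^2\big)^{1/2}\le m\,(\eps\sqrt{2D})^p\sqrt{p!}.
\end{equation}

Let $t$ be uniform on $[-1,1]$, let $P_i$ be the Legendre polynomials, and define
\[
\mathcal K(t)=\sum_{i<p}(2i+1)P_i'(0)P_i(t).
\]
By orthogonality, $\E[\mathcal K(t)Q(t)]=Q'(0)$ for every polynomial $Q$ of degree less than $p$. Bernstein's inequality gives $|P_i'(0)|\le i$, so $\E\mathcal K(t)^2\le p^4$.

Independently of $t$ and $u$, draw $j\ge0$ with probability $\pi_j=2^{-j-1}$. Set $\tau_j=\sigma_j/(4\eps\sqrt D)$, observe $z'\sim\D(\theta+t\tau_ju)$, and use the estimate
\[
\frac{\mathcal K(t)\,f_j(z')\,u}{\pi_j\tau_j}.
\]
Since $\|z'\|\le2+\|u\|/\sqrt m$ and $m\ge d$, its second moment is at most
\[
C\sum_{j\ge0}\frac{p^4\,16^{-j}\,d}{\pi_j\tau_j^2}\le C\eps^2Ddm\,p^4 .
\]

For the bias, condition on $j$, $u$, and $(a,B)$, and let $\phi(t)=f_j(a+B\theta+t\tau_jBu)$. Taylor's theorem gives $|\E_t[\mathcal K\phi]-\phi'(0)|\le p^2\sup|\phi^{(p)}|/p!$. The main terms satisfy
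\[
\sum_j\frac{\E[u\,\phi'(0)]}{\tau_j}=\sum_j\E\big[B^\top\nabla f_j(a+B\theta)\big]=\nabla\Psi(0).
\]
By \eqref{eq:deriv}, \eqref{eq:moment}, and Cauchy--Schwarz, the bias is at most
\[
\sum_j\frac{4\sqrt d\,p^2m\,\sigma_j^2}{\tau_j}\Big(\frac{\sqrt2}4\Big)^p\le32\,\eps\sqrt{Ddm}\;p^2\,2^{-p}.
\]
Since $2^{-p}\le1/n$, Lemma~\ref{lem:sgd} gives the claim.

\medskip\emph{Part (c).} Let $v=\nabla_z\ell(z;\theta)$ for the first sample $z$, so that $\|v\|\le C$. Independently draw $u\sim\cN(0,I_d)$ and $z'=a'+Bu\sim\D(u)$, and use the estimate $\langle z',v\rangle u$. As $B$ is deterministic, its mean is $B^\top\E v=\nabla\Psi(0)$. Given $v$, its second moment is at most $2d\|v\|^2+2(d+2)\|B^\top v\|^2\le Cd$. Lemma~\ref{lem:sgd} gives a gap of at most $Cd/n$.
\end{proof}

\end{document}
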